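# Least median of squares: approximation in total variation without second moments of the carriers

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least median of squares estimator, with ties broken lexicographically, is shown to be close in total variation to the maximizer of a Gaussian process. The errors are i.i.d. with a bounded symmetric unimodal density having a continuous negative derivative near the cutoff. The only condition on the carriers is a bound on their $\ell_1$ leverages. It admits i.i.d. carriers with slightly more than a first moment, and well conditioned designs whose dimension grows as a small power of $n$. In particular, the cube root limit theorem of Davies (1990) holds in total variation. For a continuous error density and i.i.d. carriers with power tails of index $\alpha\in(1,2)$ in every direction, the norming factor is $n^{1/(2\alpha-1)}$.

## 1. Introduction

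Least median of squares was proposed by Hampel (1975) and developed by Rousseeuw (1984). Its limit law was established by Kim and Pollard (1990) for i.i.d. carriers and by Davies (1990, Theorem 6) for fixed carriers: after multiplication by $n^{1/3}$, the estimator converges weakly to the maximizer of a Gaussian process with quadratic drift.

Both theorems need a fixed dimension and second moment conditions on the carriers. This limits the leverage points they can accommodate. Moreover, weak convergence under a single norming says nothing about a contrast which is estimated faster than the others.

Later work on cube root asymptotics includes dependent observations [Seo and Otsu (2018)] and rates of distributional approximation for isotonic regression [Han and Kato (2022)] and the maximum score estimator [arXiv:2612.50438]. For $S$-estimators with a smooth $\rho$-function, Smucler (2019) allows the dimension to grow. We know of no limit theorem for least median of squares which holds in total variation, or which covers i.i.d. carriers with tail index below two.

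We obtain both. For carriers $x_1,\dots,x_n\in\mathbb R^k$ put

$$w_i=\max_{b\ne0}\frac{|x_i^Tb|}{\sum_j|x_j^Tb|},\qquad \kappa_n=\sum_1^n w_i\min(1,n^{2/3}w_i).$$

The main result, Theorem 2, keeps Davies's assumptions on the errors and replaces all of his assumptions on the carriers by

$$(k\log n)^{30}\kappa_n\to0.$$

It approximates the joint law of the regression and scale estimates, uniformly over all Borel sets, by that of a Gaussian argmax and an independent normal variable. No norming is involved, so each contrast is approximated at its own scale. The exponent 30 has not been optimized, and i.i.d. carriers with infinite mean are not covered.

Several tools are borrowed.

- The bound on $\sum w_i$ is familiar from sampling methods for $\ell_1$ regression [Dasgupta et al. (2009)].
- Lindeberg's method with a smoothed maximum is used as in Chatterjee (2005) and Chernozhukov, Chetverikov and Kato (2013). For smoothed min–max statistics see Peccati and Turchi (2023).
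- Anticoncentration by a small change of measure follows the idea of Chatterjee (2019). General bounds for Gaussian near-maximizers are given by Ota (2026), and the stability of a Brownian argmax under small linear drifts appears in Groeneboom (1989).
- Passing from weak convergence to total variation by equicontinuity is in the spirit of Boos (1985).

The new steps are a lower bound on the sharpness of the Gaussian maximum which holds for every drift and at every scale (Lemma 3), its transfer to the data (Lemma 4), and the removal of the estimated scale (Lemma 5).

Section 2 gives the model and a preliminary rate, Section 3 the approximation, and Section 4 the limit laws. Sets are identified with their indicators, $\|\cdot\|$ is the Euclidean norm, and $d_{TV}(X,Y)$ is the total variation distance between the laws of $X$ and $Y$. In the proofs of Sections 2 and 3, the positive constants $c,C$ depend only on the error distribution and the cutoff.

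## 2. The model and a rate of convergence

Let $y_i=x_i^T\beta+\varepsilon_i$, $1\le i\le n$. The carriers are nonrandom and span $\mathbb R^k$. Both they and $k$ may depend on $n$. The errors are i.i.d. with distribution function $F$. By equivariance we take $\beta=0$ and the true scale equal to one.

Fix $0<\varepsilon<1$, let $F(e)-F(-e)=1-\varepsilon$, and put $\ell=k\log n$. **The following conditions are assumed throughout.**

**F1.** $F$ has a bounded even density $f$ which is nonincreasing on $[0,\infty)$.

**F2.** $f$ is continuously differentiable near $e$, and $f'(e)<0$.

**D.** $\ell^{30}\kappa_n\to0$.

Choose $0<\delta<\min(1,e/4)$ so that $f>0$ and $f'$ is continuous and negative on $[e-4\delta,e+4\delta]$.

Let $m=\lceil n(1-\varepsilon)\rceil$ and let $q(b)$ be the $m$th smallest of the $|y_i-x_i^Tb|$. Put $\hat r=\inf q$. The scale estimate is $\hat s=\hat r/e$. The regression estimate $\hat b$ is the lexicographically smallest minimizer of $q$ if the minimizers form a nonempty compact set, and zero otherwise. A statement in total variation needs some such rule, since the minimizer need not be unique.

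Write $\|b\|_n=\sum_i|x_i^Tb|$, so that $|x_i^Tb|\le w_i\|b\|_n$, and

$$N(b,r)=\sum_1^n\{|\varepsilon_i-x_i^Tb|\le r\},\qquad \bar N=N-\mathbb EN,\qquad R(t,r)=F(t+r)-F(t-r),$$

$$\Gamma(b,r)=\sum_1^n\big(R(0,r)-R(x_i^Tb,r)\big),\qquad D(b)=\sum_1^n\min\big((x_i^Tb)^2,1\big).$$

Thus $q(b)\le r$ if and only if $N(b,r)\ge m$.

Let $W_1,\dots,W_n$ be independent two-sided Brownian motions with $\mathbb EW_i(t)^2=2f(e)|t|$. Define

$$G(b)=\sum_1^nW_i(x_i^Tb),\qquad Z(b,r)=G(b)-\Gamma(b,r),\qquad \tau_n=\operatorname*{arg\,max}_{\|b\|_n\le n}Z(b,e).\tag{1}$$

The process $G$ has stationary increments, with variance $2f(e)\|b-b'\|_n$. Lemma 3 will show that $\tau_n$ is almost surely unique.

**LEMMA 1.** *We have $1\le\sum w_i\le k$ and $\ell^{30}=o(n^{1/3})$. For large $n$, $\max w_i\le\kappa_n$ and*

$$\Gamma(b,r)\ge cD(b),\qquad D(b)\ge c\min\big(\|b\|_n^2/n,\;n^{2/3}\big)\tag{2}$$

*for all $b$ and all $|r-e|\le\delta$.*

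**PROOF.** Clearly $\sum w_i\ge1$. By Auerbach's lemma there is a basis $b_1,\dots,b_k$ with $\|b_j\|_n=1$ in which every coordinate of any $b$ is at most $\|b\|_n$ in absolute value. Hence $w_i\le\sum_j|x_i^Tb_j|$ and $\sum w_i\le k$.

Suppose $\kappa_n<1/2$. The $w_i$ exceeding $n^{-2/3}$ sum to at most $\kappa_n$, so the others sum to at least $1/2$. Cauchy–Schwarz gives $\kappa_n\ge n^{-1/3}/4$. The claims about $\ell$ and $\max w_i$ follow.

Next,

$$R(0,r)-R(t,r)=\int_0^{|t|}\big(f(r-u)-f(r+u)\big)\,du .$$

The integrand is nonnegative for every $r\ge0$. It is at least $cu$ when $u\le\delta$ and $|r-e|\le\delta$. This gives the first bound in (2).

The indices with $w_i\le n^{-2/3}$ contribute at least half of $\|b\|_n$. If those among them with $|x_i^Tb|\le1$ contribute a quarter, then $D(b)\ge\|b\|_n^2/(16n)$. Otherwise those with $|x_i^Tb|>1$ contribute a quarter, and there are at least $n^{2/3}/4$ of them. □

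**LEMMA 2.** *With probability tending to one,*

$$\sup_{b,r}|\bar N(b,r)|\le C\sqrt{n\ell},\tag{3}$$

*and for all $\|b\|_n,\|b'\|_n\le n$ and $r,r'\in[0,2e]$, with $d=\|b-b'\|_n+n|r-r'|$,*

$$|\bar N(b,r)-\bar N(b',r')|\le C\sqrt{\ell(d+\ell)},\qquad |N(b,r)-N(b',r')|\le C(d+\ell),\tag{4}$$

$$|G(b)-G(b')|\le C\sqrt{\ell(\|b-b'\|_n+1)}.\tag{5}$$

**PROOF.** For given errors, the indicators in $N$ are determined by $2n$ half-spaces in $\mathbb R^{k+1}$, so they form at most $\exp(C\ell)$ patterns. Symmetrization and Hoeffding's inequality give (3), as in Lemma 2 of Davies (1990).

For the rest take a 1-net in the metric $d$ with at most $\exp(C\ell)$ points. The expected number of indicators which differ between two parameter values is at most $Cd$. Bernstein's inequality and a union bound therefore give (4) on the net.

Within distance one of a net point $(b,r)$, the $i$th indicator can change only if $\big||\varepsilon_i-x_i^Tb|-r\big|\le w_i+1/n$. The number of such $i$ has mean at most $Ck$. By Bernstein's inequality again, with probability tending to one it is at most $C\ell$ at every net point. This proves (4).

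Gaussian tail bounds give (5) on the net. By Dudley's entropy bound, the oscillation of $G$ on a unit ball has mean at most $C\sqrt k$. Gaussian concentration then bounds these oscillations by $C\sqrt\ell$ at all net points. □

**THEOREM 1.** *With probability tending to one, the minimizers of $q$ form a nonempty compact set, all of them and $\tau_n$ satisfy $\|b\|_n\le Cn^{2/3}\ell^{1/3}$, and*

$$|\hat r-e|\le C\sqrt{\ell/n},\qquad D(\tau_n)\le Cn^{1/3}\ell .$$

**PROOF.** Work on the event of Lemma 2, with the $|\varepsilon_i|$ distinct. We have $\mathbb EN(b,r)\le nR(0,r)$, with equality at $b=0$. So (3) gives

$$e-C\sqrt{\ell/n}\le\hat r\le q(0)\le e+C\sqrt{\ell/n}.$$

Suppose $r=q(b)\le q(0)$. Then $N(b,r)\ge m\ge N(0,r)$, so $\Gamma(b,r)\le\bar N(b,r)-\bar N(0,r)$. As $\sqrt{n\ell}=o(n^{2/3})$, (2) and (3) show that the minimum in (2) is its first term and that $\|b\|_n\le n$. Now (4) gives

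$$\|b\|_n^2/n\le C\sqrt{\ell(\|b\|_n+\ell)},$$

which is the asserted bound. Existence and compactness follow from the continuity of $q$.

For $\tau_n$, apply (2) and (5) in the same way to $\Gamma(\tau_n,e)\le G(\tau_n)$. □

## 3. Approximation in total variation

Put

$$T=n^{2/3}\ell,\qquad \mathscr B=\{b:\|b\|_n\le T\},\qquad\theta=\ell^{-2},\qquad\Lambda=\ell^{26}.$$

Call $i$ *small* if $Tw_i\le\delta$ and *large* otherwise. There are at most $kT/\delta$ large indices, and

$$\sum_{i\text{ large}}w_i+\sum_{i\text{ small}}Tw_i^2\le C\ell\kappa_n.\tag{6}$$

We use the Cameron–Martin theorem in the following form. Suppose that the $h_i$ are absolutely continuous, $h_i(0)=0$, and

$$\sigma^2=\frac1{2f(e)}\sum_i\int h_i'(t)^2\,dt<\infty .$$

Then the law of $(W_i+h_i)_i$ has density $\exp(\sigma\zeta-\sigma^2/2)$ with respect to that of $(W_i)_i$, where $\zeta$ is standard normal. The two laws are within $\sigma$ in total variation. Additive constants in the $h_i$ will not affect the events we consider.

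**LEMMA 3.** *Let $Y$ be the sum of $G$ and any continuous nonrandom function on $\mathscr K=\{\|b\|_n\le t\}$. Let $0<\lambda\le t$, $0<\eta\le1$ and $v=\log(2t/(\lambda\eta))$. The probability that there are a maximizer $\tau$ of $Y$ and a point $b\in\mathscr K$ with*

$$\|b-\tau\|_n\ge3\lambda,\qquad Y(b)\ge Y(\tau)-\eta\sqrt\lambda$$

*is at most $Ck^2\eta\sqrt v$.*

**PROOF.** We may assume that $s_1=2k^2\eta\sqrt v\le1$. Put $\lambda'=(1+1/k)\lambda$. For continuous $y$ on $\mathscr K$ define

$$g_a(y)=\max_{\|b-a\|_n\le\lambda}y(b)-\max_{\|b-a\|_n\ge\lambda'}y(b).$$

We consider only those $a\in\mathbb R^k$ for which both maxima are over nonempty subsets of $\mathscr K$. They satisfy $\|a\|_n\le2t$. Let $A_a=\{y:0\le g_a(y)\le\eta\sqrt\lambda\}$ and

$$h(b)=-\frac1{k\sqrt{\lambda v}}\sum_1^n\min\big(|x_i^T(b-a)|,\lambda'w_i\big).$$

The sum equals $\|b-a\|_n$ when this is at most $\lambda'$, and it is nondecreasing along rays from $a$. Hence, for every $y$ and every $s\ge0$,

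$$g_a(y+sh)\ge g_a(y)+\frac{s\sqrt\lambda}{k^2\sqrt v}.$$

It follows that the events $\{Y-js_1h\in A_a\}$, $1\le j\le1/s_1$, are disjoint, and that each implies $g_a(Y)>0$.

For $0\le s\le1$, subtracting $sh$ is a shift of the $W_i$ with $\sigma^2\le C/(kv)$, because $\sum w_i\le k$. The density of this shift is therefore at least $c$ outside an event of probability $\exp(-kv)$. Thus

$$\mathbb P(Y-sh\in A_a)\ge c\big(\mathbb P(Y\in A_a)-\exp(-kv)\big).$$

Summing over $s=js_1$ gives

$$\mathbb P(Y\in A_a)\le Ck^2\eta\sqrt v\;\mathbb P(g_a(Y)>0)+\exp(-kv).$$

Integrate over $a$, with Lebesgue measure normalized to give a ball of radius $\lambda$ measure one. On the event of the lemma, $Y\in A_a$ for every $a$ within $\lambda$ of $\tau$. So the integral on the left is at least the probability to be bounded.

If $g_a(Y)>0$, then $a$ is within $\lambda'$ of every maximizer. Hence $\int\mathbb P(g_a(Y)>0)\,da\le(1+1/k)^k\le3$. The last term integrates to at most $(2t/\lambda)^k\exp(-kv)=\eta^k$. □

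Letting $\eta\to0$ shows that the maximizer is almost surely unique. We record two further consequences.

First take $t=n$, $\eta=8\theta$ and $\lambda=1,2,4,\dots\le n$. The probabilities sum to $O((\log n)^{-1/2})$. So, with probability tending to one,

$$Z(\tau_n,e)-Z(b,e)\ge3\theta\|b-\tau_n\|_n^{1/2}\quad\text{for all }b\in\mathscr B\text{ with }\|b-\tau_n\|_n\ge3.\tag{7}$$

Next let $\eta\le1/6$, and apply the lemma for $j\ge0$ with $\lambda=2^{-j}t$ and with $6\eta2^{-j/2}$ in place of $\eta$. With probability at least $1-Ck^2\eta\sqrt{\log(1/\eta)}$,

$$Y(\tau)-Y(b)>\eta t^{-1/2}\|b-\tau\|_n\quad\text{for all }b\in\mathscr K\setminus\{\tau\}.\tag{8}$$

We now transfer a sharp maximum from $Z$ to $N$. Let $\mathscr N$ be a maximal 1-separated subset of $\mathscr B$ in the norm $\|\cdot\|_n$. For large $n$ it has at most $\exp(\ell)$ points. For nonempty $A\subset\mathscr N$ and a function $z$ on $\mathscr N$, put

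$$H_A(z)=\max_{a\in A}\ \min_{b\in\mathscr N,\ \|b-a\|_n\ge\Lambda}\ \frac{z(a)-z(b)}{\|a-b\|_n^{1/2}},$$

and let $H_\emptyset=-\infty$.

**LEMMA 4.** *Uniformly in $A\subset\mathscr N$ and $|r-e|\le\ell n^{-1/2}$,*

$$\mathbb P\big(H_A(N(\cdot,r))\ge\theta\big)\ge\mathbb P\big(H_A(Z(\cdot,r))\ge2\theta\big)-o(1).$$

**PROOF.** Let $y=(y_{ab})$ be the vector of quotients in $H_A$, and let $\gamma=\ell^4$. Define

$$u_a(y)=-\log\sum_b\exp(-\gamma y_{ab}),\qquad u(y)=\log\sum_a\exp u_a(y),\qquad\pi_a=\exp(u_a-u).$$

Then $|u/\gamma-H_A|\le\ell^{-3}\le\theta/3$. Let $\Phi=g(u)$, where $g$ increases from 0 to 1 on $[4\gamma\theta/3,5\gamma\theta/3]$ and has three derivatives bounded by an absolute constant. We have

$$\{H_A\ge2\theta\}\le\Phi\le\{H_A\ge\theta\}.$$

Differentiation shows that the absolute values of the entries of the Hessian of $\Phi$ sum to at most $C\gamma^2$. For a direction $\xi$ put $\xi_a^*=\max_b|\xi_{ab}|$. The $j$th derivative of $u_a$ in this direction is at most $C(\gamma\xi_a^*)^j$ in absolute value, for $j\le3$. The chain rule and Hölder's inequality give

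$$|\partial_\xi^3\Phi(y)|\le C\gamma^3\sum_a\pi_a(y)(\xi_a^*)^3.\tag{9}$$

The vectors $y$ obtained from $N(\cdot,r)$ and $Z(\cdot,r)$ have the same mean. Their centered versions are sums of independent vectors $\xi_i$ and $\xi_i'$, which come from $\varepsilon_i$ and $W_i$ respectively. Replace $\xi_i$ by $\xi_i'$ one index at a time. At step $i$, expand $\Phi$ about the vector $y^{(i)}$ which omits the $i$th summand and is independent of it. The first order terms have mean zero, and three kinds of terms remain.

*Second order terms.* For every $i$, the coordinates of $\xi_i$ and $\xi_i'$ have variance at most $Cw_i$. Suppose $i$ is small. As $x_i^Tb$ crosses an interval $I\subset[-Tw_i,Tw_i]$ upwards, the $i$th indicator changes almost surely by

$$\{\varepsilon_i-r\in I\}-\{\varepsilon_i+r\in I\}.$$

The covariance of the changes over $I$ and $I'$ is

$$\int_{I\cap I'}\big(f(t+r)+f(t-r)\big)\,dt+O(|I||I'|)=2f(e)|I\cap I'|+O\big((Tw_i+|r-e|)\sqrt{|I||I'|}\big).$$

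The first term on the right is the covariance of the corresponding increments of $W_i$. So the covariance matrices of $\xi_i$ and $\xi_i'$ differ entrywise by at most $Cw_i(Tw_i+|r-e|)$. By (6), the second order terms of all indices total at most

$$C\ell^8(\ell\kappa_n+k\ell n^{-1/2})=o(1).$$

*Remainders for $\xi_i$.* All coordinates of $\xi_i$ are bounded by $2\Lambda^{-1/2}\le1/\gamma$. Hence $\pi_a(y^{(i)}+s\xi_i)\le C\pi_a(y^{(i)})$ for $0\le s\le1$. By (9) and independence, the expected remainder is at most $C\gamma^3\max_a\mathbb E(\xi_{i,a}^*)^3$.

For fixed $a$, the $i$th indicator is constant on $\{\|b-a\|_n\le2\lambda\}$ outside an event of probability at most $C\lambda w_i$. Summing over the shells $\lambda\le\|b-a\|_n<2\lambda$, for $\lambda=\Lambda,2\Lambda,4\Lambda,\dots$, gives

$$\mathbb E(\xi_{i,a}^*)^3\le C\sum_\lambda\lambda w_i\,\lambda^{-3/2}\le Cw_i\ell^{-13}.$$

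These remainders total at most $Ck/\ell=C/\log n$.

*Remainders for $\xi_i'$.* This Gaussian vector has at most $\exp(2\ell)$ coordinates, so $\mathbb E\max_{a,b}|\xi'_{i,ab}|^3\le C(\ell w_i)^{3/2}$. By (9) and Lemma 1, these remainders total at most $Ck\ell^{27/2}\kappa_n^{1/2}=o(1)$. □

Lemma 4 concerns a fixed $r$, whereas $\hat r$ depends on the data. At the resolution required here $N(\cdot,\hat r)$ cannot simply be replaced by $N(\cdot,e)$. We show instead that $\hat r$ is governed by observations which have no effect on the differences of $N$.

Let $r^*$ be independent of $\tau_n$ and normal, with mean $e$ and variance $\varepsilon(1-\varepsilon)/(4nf(e)^2)$. For fixed $K>0$ put

$$r_j=e+j\ell^2/n,\qquad p_j=\mathbb P(r_j<r^*\le r_{j+1}),\qquad J=\{j\in\mathbb Z:|r_j-e|\le Kn^{-1/2}\}.$$

**LEMMA 5.** *Uniformly over Borel sets $B_j\subset\mathbb R^k$,*

$$\sum_{j\in J}p_j\mathbb P(\tau_n\in B_j)\le\mathbb P\big(r_j<\hat r\le r_{j+1}\text{ and }\|\hat b-b\|_n\le2\Lambda\text{ for some }j\in J,\ b\in B_j\big)+o(1).$$

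**PROOF.** Let $A_j$ consist of the points of $\mathscr N$ within distance one of a point of $B_j$. Define

$$M(r)=\max_{b\in\mathscr B}N(b,r),\qquad E_j=\{M(r_j)<m\le M(r_{j+1})\},\qquad S_j=\{H_{A_j}(N(\cdot,r_j))\ge\theta\}.$$

*Step 1: $\mathbb P(S_j)\ge\mathbb P(\tau_n\in B_j)-o(1)$, uniformly.* For $|r-e|\le\delta$ we have

$$|\Gamma(a,r)-\Gamma(b,r)-\Gamma(a,e)+\Gamma(b,e)|\le C|r-e|\big(\|a-b\|_n+D(a)\big).\tag{10}$$

Indeed, an index with $|x_i^Ta|\le\delta$ and $|x_i^T(a-b)|\le\delta$ contributes at most $C|r-e||x_i^T(a-b)|$, by F2. There are at most $C(D(a)+\|a-b\|_n)$ other indices, and each contributes at most $C|r-e|$.

Suppose that $\tau_n\in B_j$ and that (5), (7) and the conclusions of Theorem 1 hold. Choose $a\in A_j$ within distance one of $\tau_n$. Then $D(a)\le Cn^{1/3}\ell$ and $|Z(a,e)-Z(\tau_n,e)|\le C\sqrt\ell$.

For $\Lambda\le\|a-b\|_n\le2T$, both $\sqrt\ell$ and the right side of (10) at $r=r_j$ are $o(\theta)\|a-b\|_n^{1/2}$. Thus (7) gives $H_{A_j}(Z(\cdot,r_j))\ge2\theta$, and Lemma 4 applies.

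*Step 2: $E_j$ is nearly independent of $S_j$.* Call $i$ *hidden* if $Tw_i\le1/\ell$ and $\big||\varepsilon_i|-e\big|>2/\ell$. The first requirement excludes at most $kT\ell=o(n)$ indices. So the number $n'$ of hidden indices satisfies $n'/n\to1$ in probability. Let $\mathscr F$ be generated by the set of hidden indices and the values of all the other errors.

For $b\in\mathscr B$ and $|r-e|\le1/\ell$, a hidden index contributes $\{|\varepsilon_i|<e\}$ to $N(b,r)$. In this range, therefore, $N(b,r)=X+N^0(b,r)$, where $N^0$ is $\mathscr F$-measurable and $X$ does not depend on $(b,r)$. In particular $S_j\in\mathscr F$. Given $\mathscr F$, the variable $X$ is binomial, with $n'$ trials and success probability tending to $1-\varepsilon$.

The event $E_j$ says that $X$ lies in an $\mathscr F$-measurable interval of $M(r_{j+1})-M(r_j)$ integers. We find the length and position of this interval.

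For $b\in\mathscr B$, all but $o(n)$ of the $|x_i^Tb|$ are at most $1/\ell$. So $N(b,r_{j+1})-N(b,r_j)$ has mean $(2f(e)+o(1))\ell^2$. On the event of (4) it is within $C\ell^{3/2}$ of its mean. Consequently, uniformly in $j\in J$,

$$M(r_{j+1})-M(r_j)=(2f(e)+o_p(1))\ell^2.$$

The upper end of the interval, minus $\mathbb E(X\mid\mathscr F)$, equals

$$\big[m-\mathbb E(N(0,e)\mid\mathscr F)\big]-\big[M(r_j)-N(0,e)\big].$$

The first bracket has mean $O(1)$ and variance $n\varepsilon(1-\varepsilon)-\mathbb E\operatorname{Var}(X\mid\mathscr F)=o(n)$. The second is $2f(e)n(r_j-e)+o_p(\sqrt n)$, uniformly in $j$. This follows from (4), since $\sqrt{\ell T}=o(\sqrt n)$ and $\mathbb EN(\cdot,r)$ is maximal at zero.

The de Moivre–Laplace local limit theorem now gives

$$\max_{j\in J}\big|\mathbb P(E_j\mid\mathscr F)/p_j-1\big|\to0\quad\text{in probability.}$$

The $E_j$ are disjoint, so Step 1 yields

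$$\mathbb P\Big(\bigcup_{j\in J}(E_j\cap S_j)\Big)\ge\sum_{j\in J}p_j\mathbb P(S_j)-o(1)\ge\sum_{j\in J}p_j\mathbb P(\tau_n\in B_j)-o(1).$$

*Step 3: location of the minimizers.* Suppose that $E_j\cap S_j$ occurs, together with the events of Lemma 2 and Theorem 1. Then $r_j<\hat r\le r_{j+1}$. Also, some $a\in A_j$ satisfies

$$N(a,r_j)-N(b,r_j)\ge\theta\sqrt\Lambda=\ell^{11}\quad\text{for all }b\in\mathscr N\text{ with }\|b-a\|_n\ge\Lambda.$$

Let $b'$ minimize $q$, and take $b\in\mathscr N$ within distance one of $b'$. By (4),

$$N(b,r_j)\ge N(b',r_{j+1})-C\ell^2\ge m-C\ell^2>N(a,r_j)-C\ell^2.$$

Hence $\|b-a\|_n<\Lambda$ for large $n$, and $b'$ is within $\Lambda+2$ of a point of $B_j$. □

It remains to show that neither law has any structure at this resolution. Let $U$ be uniform on $\{\|u\|_n\le\ell\Lambda\}$ and $V$ uniform on $[-\ell^3/n,\ell^3/n]$, independent of each other and of everything else. A comparison of volumes gives

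$$d_{TV}(U,U+u)\le k\|u\|_n/(\ell\Lambda).\tag{11}$$

**LEMMA 6.** *Adding $(U,eV)$ changes the laws of $(\hat b,\hat r)$ and $(\tau_n,r^*)$ by $o(1)$ in total variation.*

**PROOF.** Let $\|u\|_n\le\ell\Lambda$, $|v|\le\ell^3/n$ and $u_i=x_i^Tu$. By (6) and Lemma 1,

$$\sum_{i\text{ small}}(u_i^2+v^2)+\sum_{i\text{ large}}(|u_i|+|v|)\le C\Big(\frac{\ell^{54}}T+\frac{\ell^6}n+\ell^{28}\kappa_n+\frac{kT\ell^3}n\Big)\to0.\tag{12}$$

Truncate the values of $q$ to $[e-\delta,e+\delta]$. Let $\tilde b$ be the lexicographically smallest minimizer of the truncated function over $\mathscr B$, and let $\tilde r$ be its minimum. On the event of Theorem 1, $(\tilde b,\tilde r)=(\hat b,\hat r)$. On the same event, the pair computed from the data $(1+v)\varepsilon_i+u_i$ is $((1+v)\hat b+u,(1+v)\hat r)$.

The pair $(\tilde b,\tilde r)$ depends only on a reduced form of the data: for small $i$ with $\big||y_i|-e\big|>2\delta$, it is enough to record whether $|y_i|<e$. We compare the laws of the two reduced samples.

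For small $i$, the reduced variable has two atoms and a density on a bounded set. The masses and the density are bounded away from zero, and they change by $O(|u_i|+|v|)$. The squared Hellinger distance is therefore $O(u_i^2+v^2)$. For large $i$ it is at most the $L_1$ distance between the densities, which is $O(|u_i|+|v|)$ by F1.

Squared Hellinger distance is subadditive over products. By (12), $(\hat b,\hat r)$ is thus within $o(1)$ in total variation of

$$\big((1+V)\hat b+U,\ (1+V)\hat r\big).$$

With probability tending to one $\|V\hat b\|_n\le1$, so (11) allows the term $V\hat b$ to be removed. Given $\hat r$, replacing $\hat rV$ by $eV$ costs $O(|\hat r-e|)$. This proves the first assertion.

For the second, let $\tau^u$ maximize $G(b)-\Gamma(b-u,e)$ over $\mathscr B$. By stationarity of increments it has the law of the maximizer of $Z(b-u,e)$ over $\mathscr B$. The latter is $\tau_n+u$ on the event of Theorem 1.

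Passing from $\tau^0$ to $\tau^u$ amounts to adding $h_i(t)=R(t-u_i,e)-R(t,e)$ to $W_i(t)$ on $|t|\le Tw_i$. For small $i$, the integral of $h_i'^2$ over this interval is $O(u_i^2)$, by F2. For large $i$ it is $O(|u_i|)$, because $f$ has bounded variation. The Cameron–Martin theorem and (12) give $d_{TV}(\tau_n,\tau_n+u)\to0$, uniformly in $u$.

Finally, $|eV|=o(n^{-1/2})$, so $d_{TV}(r^*,r^*+eV)\to0$. □

**THEOREM 2.** *Suppose that* F1, F2 *and* D *hold. Let $\tau_n$ be given by* (1), *and let $\zeta$ be independent of $\tau_n$ with law $N\big(0,\varepsilon(1-\varepsilon)/(2ef(e))^2\big)$. Then*

$$d_{TV}\Big(\big(\hat b,\sqrt n(\hat s-1)\big),\ (\tau_n,\zeta)\Big)\to0 .$$

**PROOF.** It is equivalent to compare $(\hat b,\hat r)$ with $(\tau_n,r^*)$. For a Borel set $B\subset\mathbb R^{k+1}$ put

$$\phi(b,r)=\mathbb P\big((b+U,r+eV)\in B\big).$$

By (11), $\phi$ changes by at most $\omega_n=C/\log n$ when $b$ moves by at most $2\Lambda$ and $r$ by at most $\ell^2/n$.

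Apply Lemma 5 with $B_j=\{b:\phi(b,r_j)>t\}$. Uniformly in $B$ and $t$,

$$\sum_{j\in J}p_j\mathbb P\big(\phi(\tau_n,r_j)>t\big)\le\mathbb P\big(\phi(\hat b,\hat r)>t-\omega_n\big)+o(1).$$

Integration over $0\le t\le1$ gives

$$\mathbb E\phi(\tau_n,r^*)\le\mathbb E\phi(\hat b,\hat r)+\mathbb P(e|\zeta|>K)+o(1).$$

By Lemma 6 the same inequality holds with the indicator of $B$ in place of $\phi$, uniformly in $B$. Take the supremum over $B$, let $n\to\infty$, and then let $K\to\infty$. □

With $B_j=\mathbb R^k$ and $K$ large, the proof of Lemma 5 also shows that the set of minimizers of $q$ has $\|\cdot\|_n$-diameter at most $3\Lambda$, with probability tending to one.

**EXAMPLE 1.** Suppose that $\sum x_ix_i^T=nI_k$ and $\|b\|_n\ge cn\|b\|$ for all $b$. Then $w_i\le C\|x_i\|/n$ and $\kappa_n\le Ckn^{-1/3}$. So D holds for $k\le n^{1/94}$.

The lower bound on $\|b\|_n$ follows from Davies's condition D1, which requires constants $\eta_1,\eta_2>0$ such that $\sum x_ix_i^T\{\|x_i\|<\eta_1\}-n\eta_2I_k$ is positive definite for large $n$. None of his other conditions on the carriers is needed.

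**EXAMPLE 2.** Let $k$ be fixed. Let $x_1,x_2,\dots$ be i.i.d., independent of the errors and not concentrated on a proper subspace, with

$$\mathbb E\big(\|x_1\|\log^{30}(1+\|x_1\|)\big)<\infty.$$

An intercept is allowed. Almost surely $\|b\|_n\ge cn\|b\|$ for all $b$ and all large $n$, and then

$$\kappa_n\le\frac Cn\sum_1^n\|x_i\|\big(n^{-1/6}+\{\|x_i\|>n^{1/6}\}\big).$$

By the strong law, D holds almost surely. Theorem 2 therefore applies conditionally on the carriers.

## 4. Limit laws

In this section $k$ is fixed and constants may depend on the sequence of designs. Suppose that

$$n^{-1}\|b\|_n\to L(b)\in(0,\infty)\quad\text{for every }b\ne0.\tag{13}$$

Let $\mathscr G$ be the continuous centered Gaussian process with $\mathscr G(0)=0$ and incremental variance $2f(e)L(b-b')$. For numbers $0<a_n=O(n^{-1/3})$ put

$$Q_n(b)=(na_n)^{-1/2}\,\Gamma(a_nb,e).$$

We need two conditions on this drift.

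**Q1.** There is a continuously differentiable $Q$, with $Q(0)=0$, such that the Lipschitz constant of $Q_n-Q$ on each ball tends to zero.

**Q2.** For some $c>0$ and all large $n$, $Q_n(b)\ge c\|b\|$ whenever $\|b\|\ge1$ and $a_nb\in\mathscr B$.

**THEOREM 3.** *Suppose that* F1, F2, D, (13), Q1 *and* Q2 *hold. Then $\mathscr G-Q$ has an almost surely unique maximizer $\tau$, and*

$$\big(\hat b/a_n,\ \sqrt n(\hat s-1)\big)\to(\tau,\zeta)$$

*in total variation, where $\zeta$ is as in Theorem 2 and is independent of $\tau$.*

**PROOF.** By Theorem 2 it suffices to treat $\tau_n^*=\tau_n/a_n$. Put $G_n(b)=(na_n)^{-1/2}G(a_nb)$. Then $\tau_n^*$ maximizes $G_n-Q_n$, and it lies in $a_n^{-1}\mathscr B$ with probability tending to one. These sets eventually contain every ball.

Convergence in (13) is uniform on the unit sphere. So the incremental variances of $G_n$ are at most $C\|b-b'\|$ and converge to those of $\mathscr G$. Hence $G_n\Rightarrow\mathscr G$ locally uniformly.

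Dudley's bound gives $\mathbb E\sup_{\|b\|\le t}|G_n(b)|\le C\sqrt t$. By Q2 and Markov's inequality, the probability that $G_n-Q_n\ge0$ somewhere on $\{2^j\le\|b\|\le2^{j+1}\}\cap a_n^{-1}\mathscr B$ is at most $C2^{-j/2}$. Thus $(\tau_n^*)$ is tight. The same bound shows that $\mathscr G-Q$ attains its supremum.

A continuous Gaussian process on $\mathbb R^k$ whose increments have positive variance almost surely has at most one maximizer [Kim and Pollard (1990), Lemma 2.6]. The argmax continuous mapping theorem now gives $\tau_n^*\Rightarrow\tau$.

We next show that

$$\lim_{\eta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\|u\|\le\eta}d_{TV}(\tau_n^*,\tau_n^*+u)=0.\tag{14}$$

Fix $K$, and let $\tau^u$ maximize $G_n(b)-Q_n(b-u)$ over $\{\|b\|_n\le Kn\}$. By stationarity of increments and tightness, $\limsup_n\sup_{\|u\|\le1}d_{TV}(\tau^u,\tau_n^*+u)$ tends to zero as $K\to\infty$.

By Q1, the Lipschitz constant of $Q_n(\cdot-u)-Q_n$ on this set tends to zero as $n\to\infty$ and then $\eta\to0$. Inequality (8), with $t=Kna_n$, shows that such a perturbation leaves the maximizer unchanged with probability tending to one. So $\mathbb P(\tau^u\ne\tau^0)\to0$, and (14) follows.

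Let $U_\eta$ be independent and uniform on the Euclidean ball of radius $\eta$. The functions $b\mapsto\mathbb P(b+U_\eta\in B)$ are bounded and have a common Lipschitz constant. Weak convergence therefore gives $d_{TV}(\tau_n^*+U_\eta,\tau+U_\eta)\to0$. It also gives

$$d_{TV}(\tau,\tau+U_\eta)\le\liminf_nd_{TV}(\tau_n^*,\tau_n^*+U_\eta).$$

The triangle inequality and (14) complete the proof. □

**COROLLARY.** *Assume* F1, F2 *and the conditions on the carriers in Theorem 6 of Davies (1990), namely $\sum x_ix_i^T=nI_k$,* D1, (13) *and*

$$\frac1n\sum_1^n\|x_i\|^2\{\|x_i\|>\eta n^{1/3}\}\to0\quad\text{for every }\eta>0.$$

*Then $n^{1/3}\hat b$ converges in total variation to the maximizer of $\mathscr G(b)+f'(e)\|b\|^2$.*

**PROOF.** Take $a_n=n^{-1/3}$ and $Q(b)=-f'(e)\|b\|^2$. Example 1 gives D, and (2) gives Q2. The function

$$\omega(s)=\sup_{0<|t|\le s}\frac{|f(e+t)-f(e-t)-2f'(e)t|}{|t|}$$

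is bounded and tends to zero with $s$. The Lipschitz constant of $Q_n-Q$ on $\{\|b\|\le K\}$ is at most

$$\frac Kn\sum_1^n\|x_i\|^2\,\omega(Kn^{-1/3}\|x_i\|),$$

which tends to zero. This is Q1. □

By the remark after Theorem 2, the weak limit is the same for every choice of minimizer, so Davies's theorem is recovered. Its printed statement has drift coefficient $2f'(e)$ and incremental variance $L$. The calculations in his proofs of Theorems 5 and 6 give $f'(e)$ and $2f(e)L$, as here.

Finally we consider carriers with infinite variance.

**THEOREM 4.** *Assume* F1 *and* F2, *and let $f$ be continuous. Let $x_1,x_2,\dots$ be i.i.d. and independent of the errors. Suppose that, for some $1<\alpha<2$,*

$$t^\alpha\,\mathbb P\big(\|x_1\|>t,\ x_1/\|x_1\|\in\cdot\,\big)\Rightarrow\nu\qquad(t\to\infty),$$

*where $\nu$ is a finite measure on the unit sphere whose support spans $\mathbb R^k$. Then $n^{1/(2\alpha-1)}\hat b$ converges in total variation to the maximizer of*

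$$\mathscr G(b)-c_\alpha\int|\vartheta^Tb|^\alpha\,\nu(d\vartheta),$$

*where $L(b)=\mathbb E|x_1^Tb|$ and $c_\alpha=\alpha\int_0^\infty\big(R(0,e)-R(t,e)\big)t^{-\alpha-1}\,dt$.*

**PROOF.** By Example 2 and the strong law, D and (13) hold almost surely. Put $a_n=n^{-1/(2\alpha-1)}$, so that

$$m_n:=(na_n)^{1/2}=na_n^\alpha\to\infty.$$

Let $\mu_n$ place mass $1/m_n$ at each point $a_nx_i$. Let $\mu$ be the measure $\alpha t^{-\alpha-1}dt\,\nu(d\vartheta)$ in polar coordinates. Then

$$Q_n(b)=\int\big(R(0,e)-R(y^Tb,e)\big)\,\mu_n(dy),\qquad\nabla Q_n(b)=\int y\,\big(f(e-y^Tb)-f(e+y^Tb)\big)\,\mu_n(dy).$$

The function $Q(b)=c_\alpha\int|\vartheta^Tb|^\alpha\,\nu(d\vartheta)$ and its gradient are the same integrals with $\mu$ in place of $\mu_n$.

For bounded $b$, the integrand of $\nabla Q_n$ is jointly continuous and bounded by $C\min(\|y\|^2,\|y\|)$. Also $\mathbb E\mu_n(\|y\|>t)\le Ct^{-\alpha}$. So the integral of this bound outside the annulus $\eta\le\|y\|\le1/\eta$ has mean $O(\eta^{2-\alpha}+\eta^{\alpha-1})$.

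On the annulus, $\mu_n\Rightarrow\mu$ in probability, because the means converge and the variances are $O(1/m_n)$. Hence $\nabla Q_n\to\nabla Q$ locally uniformly, in probability.

For Q2, choose $k$ linearly independent points in the support of $\nu$. Take open cones around them so narrow that, for each $b$, we have $|y^Tb|\ge c\|y\|\|b\|$ throughout one of the cones.

Let $j\ge0$ satisfy $2^ja_n\le CT/n$, and note that $T/n\to0$. For large $n$, the $\mu_n$-mass of $\{\|y\|>2^{-j}\}$ within each cone has mean at least $c2^{j\alpha}$. By Chebyshev's inequality it falls below half its mean with probability at most $C2^{-j\alpha}/m_n$. Sum over $j$ and the cones, and use the first bound in (2). With probability tending to one, $Q_n(b)\ge c\|b\|^\alpha$ throughout the range in Q2.

Every subsequence therefore has a further subsequence along which Q1 and Q2 hold almost surely. Along it, Theorem 3 applies conditionally on the carriers. The conditional total variation distance thus tends to zero in probability, and taking expectations proves the theorem. □

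For $\alpha<3/2$ this rate is faster than $n^{-1/2}$. The spanning condition on $\nu$ excludes an intercept. With an intercept Theorem 2 still approximates the law of every coefficient, by Example 2, but we have not identified a limit law for the slopes.
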